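\documentclass[final,twoside,12pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,esint}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\av}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Stable centroidal power diagrams on boxes and tori quantize at the optimal rate in all sufficiently high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the local minimizers of a class of optimal location energies, which includes the classical quantization ($k$-means) energy. The density is assumed to be Lipschitz and positive on a box or a flat torus, and the cost of a cell is a concave function of its mass, of power type. We prove that, in every dimension $d$ above an absolute constant, \emph{every} local minimizer with $N$ cells has transport cost $O(N^{-2/d})$, which is the best possible order. For the classical energy and a $C^2$ log-concave density we also prove that, as $N\to\infty$, the error of every local minimizer is distributed in space according to Zador's law, up to a relative error $O(d^{-9/8}\log d)$. The main step is to show that in high dimensions stability forces the cells to be almost isotropic on average. This follows from a chain of integral identities that connects the faces of a power diagram of every codimension.
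\end{abstract}

\section{Introduction}
\label{sec:intro}
Lloyd's algorithm and its generalizations search for local minimizers of a non-convex energy, while the asymptotic theory of quantization describes global minimizers. Bourne and Roper \cite[\S5.1]{BR} observed numerically, in two dimensions, that there are many local minimizers and that their energies are very close to each other. In this paper we ask how far from optimal a local minimizer can be, and we answer this question up to a constant factor in all sufficiently high dimensions. The energy is defined in \S\ref{sec:energy} and the results are stated in \S\ref{sec:main}--\S\ref{sec:power}.

\subsection{The energy and its local minimizers}
\label{sec:energy}
The data are a domain $\Omega$ of dimension $d\ge2$, a density $\rho$ and a cost $f\in C^2(0,\infty)$. We assume throughout that
\begin{equation}
\label{eq:assump}
\begin{gathered}
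\Omega \textrm{ is a closed rectangular box or a flat torus}, \qquad \rho \textrm{ is Lipschitz and positive on } \Omega,\\
0\le f'(m)\le -A\,m f''(m) \quad \textrm{for all } m>0,
\end{gathered}
\end{equation}
where $A>0$ is a constant. In particular $f$ is concave. The main examples are $f=0$ and $f(m)=\lambda m^\alpha$ with $\lambda>0$, $0<\alpha<1$. For the latter $A=1/(1-\alpha)$ does not depend on $\lambda$.

Distinct generators $X=(x_1,\dots,x_N)\in\Omega^N$ and weights $w\in\R^N$ define the \emph{power cells} and their masses
\[
P_i=\{x\in\Omega: |x-x_i|^2-w_i\le|x-x_j|^2-w_j \ \forall\, j\},\qquad m_i=\int_{P_i}\rho\,dx .
\]
On a torus we repeat the generators periodically and take $P_i$ to be the cell in $\R^d$ of a lift of $x_i$. The energy of \cite{BR} is
\begin{equation}
\label{eq:E}
E(X,w)=\sum_{i=1}^N\left\{f(m_i)+\int_{P_i}|x-x_i|^2\rho\,dx\right\}.
\end{equation}
We call the sum of the integrals the \emph{transport cost}. It equals the squared Wasserstein distance between $\rho$ and $\sum_i m_i\delta_{x_i}$, and it is at least $cN^{-2/d}$ for every configuration.

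A \emph{local minimizer with $N$ cells} is a pair $(X,w)$ such that all $m_i>0$ and $E(X,w)\le E(X',w')$ for all $(X',w')$ in some neighbourhood of $(X,w)$ in $\Omega^N\times\R^N$. The neighbourhood may be arbitrarily small. Since the generalized Lloyd algorithm decreases $E$ \cite[Thm.~3.1]{BR}, its attracting fixed points are local minimizers. Local minimizers are \emph{centroidal power diagrams}, meaning that $x_i$ is the centroid of $P_i$. They are \emph{stable}, meaning that they satisfy the second-order conditions of Lemma \ref{lem:opt}. We use no other consequence of minimality than that lemma.

\subsection{The main result}
\label{sec:main}

\begin{theorem}[Local minimizers have optimal order]
\label{thm:main}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and assume \eqref{eq:assump}. Then there exists $C=C(d,\Omega,\rho,A)$ such that every local minimizer of $E$ with $N\ge2$ cells satisfies
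\[
\sum_{i=1}^N\left\{m_if'(m_i)+\int_{P_i}|x-x_i|^2\rho\,dx\right\}\le CN^{-2/d},
\qquad
\sum_{i=1}^N\frac1{m_i}\le CN^2 .
\]
\end{theorem}

By the second inequality, at most $C\varepsilon N$ cells have mass less than $\varepsilon/N$. The theorem is false for critical points: if $\rho=1$, then $N$ equal parallel slabs form a critical point whose transport cost does not tend to zero.

The difficulty is to exclude configurations in which most of the generators are trapped in a small part of $\Omega$. We regard the diagram as an elastic body in equilibrium. Its pressure is comparable to the square of the local cell diameter, so $N$ is comparable to the integral of the pressure to the power $-d/2$. The pressure can vary because the body sustains shear stress, which is given by the anisotropy of the locally averaged inertia tensor of the cells. Normalize this tensor to a matrix $B$ with trace $d$. To control the negative moment of order $d/2$ we need $B-I$ to be small \emph{in the Frobenius norm}, so that its typical eigenvalues must be smaller than $d^{-1/2}$. We prove that stability implies
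\[
|B-I|=O(d^{-1/8}\log d).
\]
See Proposition \ref{prop:iso}. The proof shows that the simplices dual to a stable diagram are close to regular on average, and that such simplices can carry very little shear stress.

\subsection{The case $f=0$: CVTs and Zador's law}
\label{sec:CVT}
If $X$ is a local minimizer of the classical quantization energy $\int_\Omega\min_i|x-x_i|^2\rho\,dx$, then $(X,0)$ is a local minimizer of $E$ with $f=0$. Therefore, for $d\ge d_0$ and under \eqref{eq:assump}, every locally minimizing centroidal Voronoi tessellation (CVT) is optimal up to a factor that is independent of $N$.

For global minimizers it is known that the quantization error is asymptotically distributed in space according to the probability measure $\nu_Z$ that is proportional to $\rho^{d/(d+2)}dx$ \cite{GL,DGLP}. In high dimensions local minimizers almost obey the same law.

\begin{theorem}[Zador's law for local minimizers]
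\label{thm:zador}
Let $d\ge d_0$ and $f=0$. Assume \eqref{eq:assump} and that $\rho$ is $C^2$ and log-concave (on a torus this means constant). Let $X^N$ be local minimizers with $N\to\infty$ cells, and let $\nu$ be a weak limit of the probability measures proportional to $\min_i|x-x_i^N|^2\rho\,dx$. Then $\nu$ is absolutely continuous and
\[
\left\|\frac{d\nu}{d\nu_Z}-1\right\|_{L^2(\nu_Z)}\le C_*\,d^{-9/8}\log d ,
\]
where $C_*$ is an absolute constant.
\end{theorem}

The error is $o(1/d)$. This is the relevant precision, because changing the volume of a cell by a fixed factor changes its mean square radius only by a factor $1+O(1/d)$.

\subsection{Application to power-law costs}
\label{sec:power}
For $f\ne0$ the number of cells is an unknown of the problem. The next result says that a local minimizer can be far from optimal only by having too few cells. The exponent $\alpha=(d-1)/d$ gives the $d$-dimensional version of the block copolymer energy of \cite{BPR,BR}. We write $a\asymp b$ if $cb\le a\le Cb$.

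\begin{corollary}
\label{cor:power}
Let $d\ge d_0$, let $\Omega$, $\rho$ be as in \eqref{eq:assump}, and let $f(m)=\lambda m^\alpha$ with $0<\alpha<1$, $0<\lambda\le1$. Set $N_\lambda=\lambda^{-1/(1-\alpha+2/d)}$, and let $E_{\min}$ be the infimum of $E$ over all configurations and all $N$. Then every local minimizer with $N\ge2$ cells satisfies
\[
N\le CN_\lambda,\qquad E/E_{\min}\asymp(N_\lambda/N)^{2/d},
\]
with constants that are independent of $\lambda$ and $N$.
\end{corollary}

\subsection{Earlier work}
The asymptotics of global minimizers are given by Zador's theorem for $f=0$ \cite{GL} and by \cite{BJM} for more general costs. The cells of global minimizers are estimated in \cite{Gruber,CL}. These estimates compare a minimizer with configurations in which a generator has been moved a long way, which is not allowed for a local minimizer. The convergence theorems for Lloyd's algorithm \cite{DEJ,BR,PCP} do not bound the energy of the limit, and for finite data sets its fixed points can be arbitrarily far from optimal \cite{Kanungo}. The closest result known to us is due to M\'erigot, Santambrogio and Sarrazin \cite{MSS}. They consider cells of equal mass and bound the energy of Lloyd iterates that start from well-separated points. The local minimality of one particular configuration, the BCC lattice, is studied in \cite{AI,LX}.

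Several ideas in the proof come from other problems. The comparison with regular simplices in \S\ref{sec:trace} is in the spirit of the packing bound of Rogers \cite{Rogers} and of the bound for quantizers conjectured by Conway and Sloane \cite{CS}. The measures of \S\ref{sec:faces} are the Hessian measures of a piecewise affine convex function \cite{CH}, and Lemma \ref{lem:LH} is a Legendre--Hadamard condition. Exact isotropy is known for quantizers that are optimal among lattices \cite{ZF}. The sources of the PDE estimate are given in \S\ref{sec:pde}.

\subsection{Limitations}
We expect that the first inequality of Theorem \ref{thm:main} holds in every dimension, but we prove it only for $d\ge d_0$. The constant $d_0$ is large and we have not computed it. The constant $C$ depends on $d$, so we do not claim that the ratio of local to global minimum values tends to $1$. We treat the boundary by reflection, which is why general convex domains are not covered. Assumption \eqref{eq:assump} excludes the entropy cost $f(m)=-m\log m$.

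\subsection{Structure of the paper}
In \S\ref{sec:geom} we show, in every dimension, that the cells of a local minimizer are round and that their size varies slowly. The isotropy estimate is proved in \S\ref{sec:iso}. In \S\ref{sec:pde} we estimate negative moments of invariant densities of elliptic operators. The theorems are proved in \S\ref{sec:proofs}.

\section{Geometry of the cells}
\label{sec:geom}
In this section $d\ge2$ is arbitrary and $(X,w)$ is a local minimizer with $N\ge2$ cells.

\subsection{Notation}
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,\Omega,\rho,A$. Absolute constants are denoted by $C_*$. All of them may change from line to line. Matrices carry the Frobenius norm, and $M^\circ=M-\frac{\tr M}{d}I$. We write
\[
g_i=f'(m_i)\ge0,\qquad \gamma=\max_i g_i,\qquad \ell_i=\operatorname{diam}P_i,\qquad y_i=x-x_i .
\]
If $F_{ij}=P_i\cap P_j$ is a facet, that is, a face of dimension $d-1$, we set
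\[
d_{ij}=|x_j-x_i|,\qquad n_{ij}=\frac{x_j-x_i}{d_{ij}},\qquad m_{ij}=\int_{F_{ij}}\rho\,dS .
\]
A facet is \emph{active} if it separates two different cells of $\Omega$. Thus facets on the boundary of a box, and facets between two lifts of the same cell of a torus, are not active.

\subsection{Optimality conditions}
The first-order conditions below are \cite[Prop.~2.5]{BR}. We include the argument because we make no genericity assumption on the diagram.

\begin{lemma}[Stability]
\label{lem:opt}
The number $w_i+g_i$ is independent of $i$, and $\int_{P_i}y_i\,\rho\,dx=0$ for all $i$. Moreover, with sums taken over active facets,
\begin{gather}
\label{eq:S1}
\sum_{F_{ij}}\frac1{d_{ij}}\int_{F_{ij}}(y_i\cdot u_i-y_j\cdot u_j)^2\rho\,dS\le\sum_i m_i|u_i|^2\qquad\textrm{for all } u_1,\dots,u_N\in\R^d,\\
\label{eq:S2}
-f''(m_i)\sum_j\frac{m_{ij}}{2d_{ij}}\le1\qquad\textrm{for all } i .
\end{gather}
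\end{lemma}

\begin{proof}
Increasing $w_i$ by $\varepsilon$ moves each active facet $F_{ij}$ by $\varepsilon/(2d_{ij})$. On $F_{ij}$ we have $|y_i|^2-|y_j|^2=w_i-w_j$. Hence
\[
0=\frac{\partial E}{\partial w_i}=\sum_j\frac{m_{ij}}{2d_{ij}}\,(w_i+g_i-w_j-g_j).
\]
The graph of active facets is connected, so $w+g$ is constant. We may take $w=-g$. On the slab gained from $P_j$, the function $|y_i|^2+g_i-|y_j|^2-g_j$ grows linearly from $0$ to $\varepsilon$. Write $s=\sum_j m_{ij}/(2d_{ij})$ and use the concavity of $f$ for the cells $j\neq i$. Then the change in $E$ is at most $\frac12\varepsilon^2(s+f''(m_i)s^2)+o(\varepsilon^2)$, which gives \eqref{eq:S2}.

By concavity,
\[
E(X+\varepsilon u,w)\le\sum_i\big(f(m_i)-g_im_i\big)+\int_\Omega\min_i\big(|y_i-\varepsilon u_i|^2+g_i\big)\rho\,dx ,
\]
with equality for $\varepsilon=0$. If we keep the old cells, the integral changes by $\sum_i\int_{P_i}(-2\varepsilon\,y_i\cdot u_i+\varepsilon^2|u_i|^2)\rho\,dx$. Moving each $x_i$ towards the centroid of $P_i$ shows that it equals the centroid. We can improve on the old cells near each active facet. There the difference of the two competing functions has slope $2d_{ij}+O(\varepsilon)$ in the normal direction, and it equals $2\varepsilon(y_i\cdot u_i-y_j\cdot u_j)+O(\varepsilon^2)$ on $F_{ij}$. Reassigning a thin layer therefore saves $\varepsilon^2\rho\,(y_i\cdot u_i-y_j\cdot u_j)^2/d_{ij}+o(\varepsilon^2)$ per unit area. The layers over compact subsets of the relative interiors of the facets are disjoint for small $\varepsilon$. This gives \eqref{eq:S1}.
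\end{proof}

From now on we extend $\rho$, the generators and the numbers $g_i$ to $\R^d$. For a torus we use periodicity. For a box we use repeated reflection in its walls, and we call the reflecting hyperplanes \emph{mirrors}. The result is a centroidal power diagram of $\R^d$ whose cells are copies of the original cells. We denote its period torus by $\T$. For $x\in P_i$ we write $y=y_i$, and we let $\ell(x)$ be the largest diameter of a cell containing $x$. The \emph{pressure} is the Lipschitz function
\[
\phi(x)=\min_i\big(|x-x_i|^2+g_i\big),\qquad \nabla\phi=2y\quad\textrm{a.e.}
\]
Let $t$ be a constant and $\zeta$ a Lipschitz vector field. Integrating $\dv(\rho(\phi+t)\zeta)$ and using the centroid condition gives the \emph{force balance}
\begin{equation}
\label{eq:balance}
\int(\phi+t)(\rho\dv\zeta+\nabla\rho\cdot\zeta)\,dx+2\int y\cdot\big(\zeta(x)-\zeta(x-y)\big)\rho\,dx=0 .
\end{equation}
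The integrals are over $\R^d$ if $\zeta$ has compact support, and over $\T$ if $\zeta$ is periodic.

\subsection{The cells are round}

\begin{lemma}[Roundness]
\label{lem:round}
For all $i$ we have $\gamma\le C\ell_i^2$ and $B(x_i,c\ell_i)\subset P_i$. Consequently $m_i\asymp\ell_i^d$, $\phi\le C\ell_i^2$ on $P_i$, and $\int_{P_i}(y\cdot e)^2dx\asymp\int_{P_i}\phi\,dx\asymp\ell_i^{d+2}$ for all unit vectors $e$.
\end{lemma}

\begin{proof}
Let $h_{ij}\le\ell_i$ be the distance from $x_i$ to the hyperplane containing $F_{ij}$. Since each generator lies in its cell, $d_{ij}=h_{ij}+h_{ji}$. Also $h_{ij}^2+g_i=h_{ji}^2+g_j$. Hence
\begin{equation}
\label{eq:dij}
d_{ij}\le2\ell_i+\sqrt\gamma .
\end{equation}
We claim that $\gamma\le C\ell_i^2$ implies $\ell_i\le Cm_i^{1/d}$. Apply \eqref{eq:S1} with $u_i$ running through an orthonormal basis and $u_j=0$ for $j\ne i$. By \eqref{eq:dij}, the integral of $|y_i|^2$ over the active facets of $P_i$ is at most $C\ell_im_i$. Since $\ell_i\le C$, the function $u=|y_i|^2\mathbf 1_{P_i}$ has norm at most $C\ell_im_i$ in $BV(\Omega)$. By convexity of $P_i$ we have $\|u\|_{L^1}\ge c\ell_i^2m_i$. The H\"older and Sobolev inequalities give
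\[
c\,\ell_i^2m_i^{1-1/d}\le\|u\|_{L^{d/(d-1)}}\le C\ell_im_i ,
\]
which proves the claim.

Let $P_i$ be a cell of least mass, so that $g_i=\gamma$. It contains at most half of the total mass, so the relative isoperimetric inequality gives $\sum_jm_{ij}\ge cm_i^{1-1/d}$, where the sum is over active facets. By \eqref{eq:assump}, \eqref{eq:S2} and \eqref{eq:dij},
\[
\gamma\le-Am_if''(m_i)\le Cm_i^{1/d}(\ell_i+\sqrt\gamma)\le C\ell_i(\ell_i+\sqrt\gamma).
\]
Thus $\gamma\le C\ell_i^2$, and the claim gives $\gamma\le Cm_i^{2/d}\le C\ell_j^2$ for every $j$. Therefore the claim applies to every cell. Finally, the part of $P_j$ within distance $\varepsilon\ell_j$ of a supporting hyperplane has mass at most $C\varepsilon\ell_j^d\le C\varepsilon m_j$. So the centroid is at distance at least $c\ell_j$ from that hyperplane.
\end{proof}

\subsection{A monotonicity formula}
Round cells could still shrink geometrically towards a point. The next result excludes this.

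\begin{proposition}[The cell size varies slowly]
\label{prop:slow}
There exist $R_0>0$ and $\beta\in(0,1)$, depending only on $d,\Omega,\rho,A$, such that
\begin{itemize}
\item[(i)] $\int_{B(x,R')}\phi\le C(R'/R)^{d+2}\int_{B(x,R)}\phi$ whenever $2\ell(x)\le R\le R'\le R_0$;
\item[(ii)] $\ell(x')\le C\ell(x)^\beta\big(\ell(x)+|x-x'|\big)^{1-\beta}$ whenever $\ell(x)+|x-x'|\le R_0$;
\item[(iii)] $\max_i\ell_i\le C(\min_i\ell_i)^\beta\le CN^{-\beta/d}$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose any generator, call it $x_1$, and take it as the origin. Write $\ell=\ell_1$. The function
\[
\psi(x)=|x|^2-\phi(x)=\max_i\big(2x\cdot x_i-|x_i|^2-g_i\big)
\]
is convex, and $-g_1\le\psi\le|x|^2$. Define
\[
J_R=(R^2-\psi)_+^2-(R^2-|x|^2)_+^2,\qquad
\vartheta(R)=\frac1{R^{d+4}}\int J_R\,\rho\,dx,\qquad
\Phi(R)=\frac1{R^{d+2}}\int_{B_R}\phi\,dx .
\]

\emph{Step 1: The formula.} On $P_i$ we have $R\,\partial_RJ_R+x\cdot\nabla J_R-4J_R=4(R^2-\psi)_+(y\cdot x_i-g_i)$. Integrating against $\rho$ gives
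\begin{equation}
\label{eq:mono}
R^{d+5}\vartheta'(R)=\int J_R\;x\cdot\nabla\rho\,dx+4\sum_i\int_{P_i}(R^2-\psi)_+(y\cdot x_i-g_i)\rho\,dx .
\end{equation}
On $P_i$ the function $\psi$ equals $2y\cdot x_i$ plus a constant, and $y\cdot x_i$ has $\rho$-mean zero. So $(R^2-\psi)_+$ is a non-increasing function of $y\cdot x_i$, and every term of the sum is non-positive. If $P_i\subset B_R$, then by Lemma \ref{lem:round} its term is at most
\begin{equation}
\label{eq:diss}
-2\int_{P_i}(y\cdot x_i)^2\rho\,dx\le-c\,|x_i|^2\int_{P_i}\phi\,dx .
\end{equation}

\emph{Step 2: Almost monotonicity.} Suppose that $|x|>\ell$ and that the segment from $0$ to $x$ leaves $P_1$ through $F_{1j}$. Then $x\cdot n_{1j}\ge h_{1j}|x|/\ell$, and so
\[
\psi(x)+g_1\ge2d_{1j}(x\cdot n_{1j}-h_{1j})\ge c\,\ell(|x|-\ell).
\]
Hence $\vartheta(\ell)\le C$. Let $x^*$ be a point of $\{\psi\le R^2\}$ of largest norm. On the convex hull of $B_{R/2}$ and $x^*/2$ we have $\psi\le R^2/2$, and this set has volume at least $cR^{d-1}|x^*|$. Therefore $|x^*|\le CR(1+\vartheta(R))$, and \eqref{eq:mono} gives $\vartheta'\le C\vartheta(1+\vartheta)$. It follows that there are constants $R_1>0$ and $C_1\ge2$ such that, for $\ell\le R\le R'\le R_1$,
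\[
\vartheta(R)\le C,\qquad\vartheta(R')\le C\vartheta(R),\qquad\{\psi\le R^2\}\subset B_{C_1R}.
\]
By convexity, $2\phi\,(R^2-|x|^2)_+\le J_R\le2\phi\,(R^2-\psi)_+$. Thus $c\,\Phi(R/2)\le\vartheta(R)\le C\Phi(C_1R)$. Also $\Phi\ge c$ on $[\ell,C_1\ell]$ by Lemma \ref{lem:round}. We conclude that
\begin{equation}
\label{eq:almost}
\Phi(R)\le C,\qquad\Phi(R')\le C\Phi(R)\qquad\textrm{for }\ell\le R\le R'\le R_1/2 .
\end{equation}

\emph{Step 3: Decay.} For $x\in P_i$ we have $|y|^2\le\phi(x)\le|x|^2+g_1$, so $|x_i|\le2|x|+C\ell$. For $i\ne1$, Lemma \ref{lem:round} gives $\ell_i\le C|x_i|$. Hence, for $s\ge\ell$, the cells that meet $\{s<|x|<2s\}$ satisfy $|x_i|\ge cs$ and lie in $B_{C_2s}$, for some constant $C_2\ge2$. Let $R_2=R_1/(2C_1C_2)$. For $\ell\le s\le R_2$ and $R=C_2s$, equations \eqref{eq:mono} and \eqref{eq:diss} give
\[
R\,\vartheta'(R)\le CR\,\vartheta(R)-c\,\big(2^{d+2}\Phi(2s)-\Phi(s)\big).
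\]
Integrate this with respect to $ds/s$ and use Step 2:
\[
\mathcal I(s):=\int_s^{R_2}\Phi(t)\frac{dt}t\le C\vartheta(C_2s)+C\int_s^{2s}\Phi(t)\frac{dt}{t}\le C\Phi(s)=-Cs\,\mathcal I'(s).
\]
So $\mathcal I(s)\le C(\ell/s)^{\beta_1}$ for some $\beta_1>0$. By \eqref{eq:almost},
\begin{equation}
\label{eq:decay}
\Phi(R)\le C(\ell/R)^{\beta_1}\qquad\textrm{for }\ell\le R\le R_2 .
\end{equation}

\emph{Step 4: Conclusion.} Given $x$, take $P_1$ to be a cell of diameter $\ell(x)$ that contains $x$. Then (i) follows from \eqref{eq:almost}, because $B_{R/2}\subset B(x,R)$ and $B(x,R')\subset B_{2R'}$. A cell $P_j$ containing $x'$ lies in $B_R$ with $R=C(\ell+|x-x'|)$. So $c\,\ell_j^{d+2}\le R^{d+2}\Phi(R)$, and (ii) follows from \eqref{eq:decay}. Since all diameters are bounded, (ii) gives $\ell(x')\le C\ell(x)^\beta$ whenever $|x-x'|\le R_0/2$. Applying this a bounded number of times and decreasing $\beta$ gives the first inequality in (iii). The second holds because $m_i\asymp\ell_i^d$.
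\end{proof}

\section{Isotropy of the cells in high dimensions}
\label{sec:iso}
Fix a radial function $\chi\ge0$ with $\sqrt\chi\in C_c^\infty(B_1)$, $\int\chi=1$ and $\chi>0$ on $\overline B_{1/2}$. To a ball $B(x_0,R)$ we associate the average pressure and inertia tensor
\begin{equation}
\label{eq:pM}
p=\int\chi_R\,\phi\,dx,\qquad M=\int\chi_R\;y\otimes y\,dx,\qquad\textrm{where }\chi_R(x)=\frac1{R^d}\,\chi\Big(\frac{x-x_0}R\Big).
\end{equation}
We say that the ball is \emph{$\delta$-fine} if every cell that meets $B(x_0,4R)$ has diameter at most $\delta R$, and $\gamma+R^3\le\delta p$. Our aim in this section is to prove the following.

\begin{proposition}[Stable diagrams are almost isotropic]
\label{prop:iso}
There is an absolute constant $C_*$ such that, for all sufficiently large $d$, the following holds with $\kappa_d=C_*d^{-1/8}\log d$. There exists $\delta_0=\delta_0(d,\Omega,\rho,A)>0$ such that every $\delta_0$-fine ball of every local minimizer with $N\ge2$ cells satisfies
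\[
|M^\circ|\le\frac{\kappa_d}{d}\,p .
\]
\end{proposition}

For the rest of this section we fix $d$ and consider a sequence of local minimizers and $\delta$-fine balls with $\delta\to0$. The cost $f$ may vary along the sequence, with $A$ fixed. It is enough to show that $B=\lim dM/p$ satisfies $|B-I|\le C_*d^{-1/8}\log d$ along a subsequence. Since $p\le C\delta^2R^2$, we have $R\to0$. So Proposition \ref{prop:slow}(i) gives
\begin{equation}
\label{eq:doubling}
\fint_{B(x_0,4R)}\phi\,dx\le Cp .
\end{equation}

\subsection{Identities between faces of consecutive dimensions}
\label{sec:faces}
Let $F$ be a face of the diagram of codimension $k$, $0\le k\le d$. Its \emph{dual face} $T$ is the convex hull of the generators of the cells that contain $F$. It is a polytope of dimension $k$ that is orthogonal to $F$, and duality reverses inclusions \cite{Aur}. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $T$. For $(x,\xi)\in F\times T$ define
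\[
y=x-\xi,\qquad v=\Pi y,\qquad z=y-v,\qquad\bar v=\fint_Tv\,d\xi,\qquad\omega=\phi(x)-|y|^2 .
\]
For $k=0$ this agrees with the earlier meaning of $y$. The vector $z$ depends only on $x$, and $v$ only on $\xi$. If $\xi=\sum_it_ix_i$ is a convex combination of vertices of $T$, then
\begin{equation}
\label{eq:omega}
\omega=\sum_{i<j}t_it_j|x_i-x_j|^2+\sum_it_ig_i .
\end{equation}
So $\omega\ge0$ depends only on $\xi$. The tangential gradients are $\nabla_F\phi=2z$ and $\nabla_T\omega=2v$. In a Voronoi diagram, $\bar v$ is the vector from the centroid of $T$ to its circumcentre, which vanishes if $T$ is a regular simplex.

For a function $G$ on the sets $F\times T$ define
\[
\av{G}_k=\lim\;\frac1{p\binom dk}\sum_{\operatorname{codim}F=k}\int_F\int_T\chi_R(x)\,G\,d\xi\,dx ,
\]
where the limit is along our sequence. To see that the sums are bounded, fix a cell $P_i$ and let $F$ run through its faces. The set $T-x_i$ lies in the normal cone of $P_i$ at $F$, so the sets $F+(T-x_i)$ have disjoint interiors. They lie within distance $C\ell_i$ of $P_i$, because $|y|^2\le\phi\le C\ell_i^2$. Hence
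\begin{equation}
\label{eq:mass}
\sum_{F\subset P_i}|F|\,|T|\le C\ell_i^d,\qquad\sum_{F\subset P_i}\int_F\int_T\phi\,d\xi\,dx\le C\int_{P_i}\phi\,dx .
\end{equation}
The functions $G$ that we use satisfy $|G|\le C\phi$ and span a finite-dimensional space. By \eqref{eq:doubling} and \eqref{eq:mass} all the limits exist along a subsequence, and terms of size $O(\gamma)$ or $O(\sqrt{\gamma\phi})$ contribute nothing to them. In particular,
\[
\av{\phi}_0=1,\qquad\av\omega_0=0,\qquad B=d\av{y\otimes y}_0,\qquad\tr B=d .
\]
Given a unit vector $e$, write $y_e=y\cdot e$, and similarly for other vectors. Let $q=|\Pi e|^2$.

\begin{lemma}[Flux identities]
\label{lem:flux}
Let $1\le k\le d$ and $k'=d-k+1$. Then
\begin{align}
\label{eq:a}
\av{\phi}_{k-1}+\tfrac2{k'}\av{|z|^2}_{k-1}&=\av\phi_k,\\
\label{eq:b}
\av\omega_{k-1}&=\av\omega_k-\tfrac2k\av{|v|^2}_k,\\
\label{eq:c}
\av{y_e^2}_{k-1}+\tfrac2{k'}\av{y_ez_e}_{k-1}&=\av{y_e^2}_k+\tfrac2k\av{y_ev_e}_k,\\
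\label{eq:d}
\tfrac1{k'}\av{(1-q)\omega}_{k-1}&=\tfrac1k\av{q\omega-2y_ev_e}_k,\\
\label{eq:e}
\tfrac1{k'}\av{(1-q)\phi+2y_ez_e}_{k-1}&=\tfrac1k\av{q\phi}_k,\\
\label{eq:f}
\tfrac1{k'}\av{(1-q)y_e^2}_{k-1}&=\tfrac1k\av{qy_e^2}_k,\\
\label{eq:g}
\av{q\omega}_{k-1}&=\tfrac1k\av{(k-1)q\omega-2(q|v|^2-v_e^2)}_k .
\end{align}
\end{lemma}

\begin{proof}
Let $F'$ be a facet of a face $F$ of codimension $k-1$, so that $T$ is a facet of $T'$. The outward conormal $n$ of $F$ along $F'$ is the inward conormal of $T'$ along $T$. Let $V$ be a smooth vector field on each of the products, such that the two values of $V\cdot n$ agree on $F'\times T$. Apply the divergence theorem in $x$ on $F\times T$ and in $\xi$ on $F'\times T'$. The boundary terms match, so
\[
\sum_{\operatorname{codim}F=k-1}\int_F\int_T\dv_F(\chi_RV)=-\sum_{\operatorname{codim}F'=k}\int_{F'}\int_{T'}\chi_R\dv_{T'}V .
\]
If $|V|\le C|y|\phi$, then the term containing $\nabla\chi_R$ is $O(\delta p)$. Since $\binom dk/\binom d{k-1}=k'/k$, we obtain
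\[
\tfrac1{k'}\av{\dv_FV}_{k-1}=-\tfrac1k\av{\dv_TV}_k .
\]
The seven identities correspond, in order, to
\[
V=\phi\,y,\quad\omega\,y,\quad y_e^2\,y,\quad\omega y_e\,e,\quad\phi y_e\,e,\quad\tfrac13y_e^3\,e,\quad\omega\,(qy-v_ee).
\]
The first six fields are continuous functions of $(x,\xi)$. For the last one, note that $\Pi'=\Pi+n\otimes n$. Hence $q'=q+n_e^2$ and $v'_e=v_e+(y\cdot n)n_e$, so that $(q'y-v_e'e)\cdot n=(qy-v_ee)\cdot n$, as required.
\end{proof}

\begin{lemma}[Comparison with simplices]
\label{lem:simplex}
Every dual face $T$ of dimension $k$ satisfies
\[
\fint_T\omega\,d\xi\le(k+1)\fint_T|v-\bar v|^2\,d\xi+\gamma .
\]
\end{lemma}

\begin{proof}
The integral on the right is the variance of $\xi$ on $T$. Suppose that $T$ is a simplex, and let $\Sigma$ be the sum of the squares of its edge lengths. The mean of $t_it_j$ is $1/((k+1)(k+2))$ for $i\ne j$, and the variance of $\xi$ is $\Sigma/((k+1)^2(k+2))$. So the inequality follows from \eqref{eq:omega}. In general, triangulate $T$ without adding vertices. The variance on $T$ is at least the average of the variances on the simplices.
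\end{proof}

\subsection{Stability under long waves}
For $k=1$ we have $F=F_{ij}$ and $T=[x_i,x_j]$. Write $n=n_{ij}$ and $h=d_{ij}/2$. Then $y_i=z+\bar v+hn$ and $y_j=z+\bar v-hn$, where $4|\bar v|^2=(h_{ij}-h_{ji})^2\le|h_{ij}^2-h_{ji}^2|\le\gamma$. Up to errors $O(\gamma)$,
\begin{equation}
\label{eq:level1}
\phi=|z|^2+h^2,\qquad\fint_T\omega\,d\xi=\tfrac23h^2,\qquad\fint_Tv\otimes v\,d\xi=\tfrac13h^2\,n\otimes n .
\end{equation}
Define the matrices
\[
H=d\av{h^2n\otimes n}_1,\qquad Y=d\av{|z|^2n\otimes n}_1,\qquad Z=d\av{z\otimes z}_1 ,
\]
and let $D_1=H-Y$, $D_2=H-Z$. Equations \eqref{eq:e} and \eqref{eq:c} with $k=1$ read $H+Y=I+\frac2dB$ and $H+Z=(1+\frac2d)B$. Therefore
\begin{equation}
\label{eq:BD}
B-I=D_1-D_2,\qquad 2H=I+\tfrac2dB+D_1,\qquad\tr D_1=\tr D_2 .
\end{equation}

\begin{lemma}[Legendre--Hadamard condition]
\label{lem:LH}
The matrices $D_1$ and $D_2$ are positive semidefinite.
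\end{lemma}

\begin{proof}
Let $a,b$ be unit vectors and $\sigma$ a smooth function supported in $B(x_0,R)$. In the case of a box, suppose that $\sigma$ vanishes on the cells that touch a mirror. Take $u_i=\sigma(x_i)a$ in \eqref{eq:S1}; for a box we do this in each reflected copy and add the results. By the divergence theorem,
\[
m_i=\sum_j\int_{F_{ij}}(y_i\cdot a)\frac{(y_i-y_j)\cdot a}{d_{ij}}\,\rho\,dS-\int_{P_i}(y\cdot a)(\nabla\rho\cdot a)\,dx .
\]
Substituting this into \eqref{eq:S1} gives an inequality for a weighted graph Laplacian:
\begin{equation}
\label{eq:laplace}
\sum_{F_{ij}}\frac{|\sigma(x_i)-\sigma(x_j)|^2}{d_{ij}}\int_{F_{ij}}(y_i\cdot a)(y_j\cdot a)\rho\,dS\le C\sum_i|\sigma(x_i)|^2\int_{P_i}|y|\,dx .
\end{equation}
It extends to complex $\sigma$ by adding real and imaginary parts.

Fix a small $\theta>0$. Let $0\le\eta\le1$ be a smooth cutoff at scale $\theta R$ that vanishes within distance $\theta R$ of the mirrors and equals $1$ at distance more than $2\theta R$. For a torus let $\eta=1$. Take
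\[
\sigma=s\,\eta\sqrt{\chi_R}\;e^{\mathrm i\,b\cdot x/s},\qquad s=\sqrt\delta\,R .
\]
Since $d_{ij}\le2\delta R$ for the facets that contribute, Taylor expansion gives, for $x\in F_{ij}$,
\[
|\sigma(x_i)-\sigma(x_j)|^2=d_{ij}^2\big(\eta^2(x)\chi_R(x)(n\cdot b)^2+o(R^{-d})\big).
\]
By \eqref{eq:doubling}, the right-hand side of \eqref{eq:laplace} is at most $Cs^2\sqrt p$. This is $o(p)$ because $R^3\le\delta p$. Also $\rho=\rho(x_0)+O(R)$ on $B(x_0,4R)$.

We show that replacing $\eta$ by $1$ causes an error $O(\theta p)$. Consider a mirror $\{x\cdot e=0\}$, and let $\tau(x)$ be $x\cdot e$ truncated to the interval $[-3\theta R,3\theta R]$. Apply \eqref{eq:balance} with $t=0$ and $\zeta=\tilde\eta\,\tau e$, where $\tilde\eta$ is a standard cutoff between $B(x_0,2R)$ and $B(x_0,3R)$. The product $y_e(\tau(x)-\tau(x-y))$ is non-negative. Hence, by \eqref{eq:doubling}, the integral of $\phi$ over $B(x_0,2R)\cap\{|x\cdot e|<3\theta R\}$ is at most $C\theta R^dp$. By \eqref{eq:mass}, the error is indeed $O(\theta p)$.

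Divide \eqref{eq:laplace} by $p\,\rho(x_0)$, pass to the limit, and then let $\theta\to0$. This gives
\[
\av{(n\cdot b)^2\big(h^2(n\cdot a)^2-(z\cdot a)^2\big)}_1\ge0 .
\]
Summing over $a$ in an orthonormal basis gives $b\cdot D_1b\ge0$. Summing over $b$ gives $a\cdot D_2a\ge0$.
\end{proof}

By \eqref{eq:BD} it remains to bound $D_1$ and $D_2$. We bound first their trace and then their largest eigenvalue. From here to the end of the section all constants are absolute and $d$ is large.

\subsection{The trace estimate}
\label{sec:trace}

\begin{lemma}
\label{lem:trace}
We have $\tr D_1=\tr D_2\le C_*\log d$. For $1\le k\le\sqrt d$,
\begin{equation}
\label{eq:regular}
\Big|\av\omega_k-\frac k{k+2}\Big|\le\frac{C_*\log d}d,\qquad
\av{|v|^2}_k\le\frac{C_*}k,\qquad
\av{|\bar v|^2}_k\le\frac{C_*k\log d}d .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_k=\frac{k+2}k\av\omega_k$. By \eqref{eq:level1}, \eqref{eq:BD} and Lemma \ref{lem:LH},
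\begin{equation}
\label{eq:a1}
a_1=\frac2d\tr H=1+\frac{2+\tr D_1}d\ge1 .
\end{equation}
Lemma \ref{lem:simplex} gives $\av{|v|^2}_k\ge\av\omega_k/(k+1)+\av{|\bar v|^2}_k$. Inserting this into \eqref{eq:b} yields
\begin{equation}
\label{eq:ak}
a_k\ge a_{k-1}+\frac{2(k+1)}{k(k-1)}\av{|\bar v|^2}_k,\qquad2\le k\le d .
\end{equation}
In particular $\av\omega_k\ge k/(k+2)$ for $0\le k\le d$, and so
\begin{equation}
\label{eq:ysq}
\av{|z|^2+|v|^2}_k=\av{\phi-\omega}_k\le\av\phi_k-1+\frac2{k+2}.
\end{equation}
For $k\le d/2$, equation \eqref{eq:a} now gives
\[
\av\phi_k-1\le\Big(1+\frac4d\Big)\big(\av\phi_{k-1}-1\big)+\frac8{d(k+1)} .
\]
Since $\av\phi_0=1$, it follows that $\av\phi_k\le1+C_*\log d/d$ for $k\le d/2$. Take $j=\lfloor d/2\rfloor$ and use $\omega\le\phi$ to get
\[
1\le a_1\le a_2\le\dots\le a_j\le\frac{j+2}j\av\phi_j\le1+\frac{C_*\log d}d .
\]
All the claims follow from this chain, from \eqref{eq:a1}--\eqref{eq:ysq}, and from $\av{|\bar v|^2}_1=0$.
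\end{proof}

\subsection{The directional estimate}
Lemma \ref{lem:trace} still allows $B-I$ to have about $\log d$ eigenvalues of order one, which is too many for our purpose.

\begin{lemma}
\label{lem:dir}
For every unit vector $e$ we have $e\cdot(D_1+D_2)e\le C_*d^{-1/4}\log d$.
\end{lemma}

\begin{proof}
Let $K=\lfloor d^{1/4}/\log d\rfloor$ and $\varepsilon=d^{-1/2}\log^2d$. Write $\lambda_1=e\cdot D_1e\ge0$ and $\lambda_2=e\cdot D_2e\ge0$. For $0\le k\le K$ define
\[
U_k=d\av{y_e^2}_k,\qquad W_k=d\av{y_ev_e}_k,\qquad\overline W_k=d\av{y_e\bar v_e}_k,\qquad Q_k=\frac dk\av{q\omega}_k ,
\]
with $Q_0=0$. Note that $W_0=0$ and $U_k,Q_k\ge0$. By \eqref{eq:level1} and \eqref{eq:BD},
\begin{equation}
\label{eq:start}
U_0=1+\lambda_1-\lambda_2,\qquad 3Q_1=2\,e\cdot He\ge1+\lambda_1 .
\end{equation}

\emph{Step 1: Rough bounds.} Summing \eqref{eq:c} gives
\begin{equation}
\label{eq:sumU}
U_0=U_k+\sum_{j=1}^k\frac2jW_j-\sum_{j=0}^{k-1}\frac2{d-j}(U_j-W_j).
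\end{equation}
Let $U=\max_{k\le K}U_k$. By \eqref{eq:f}, $d^2\av{qy_e^2}_k\le2kU$. Since $|v_e|\le\sqrt q\,|v|$ and $|\bar v_e|\le\sqrt q\,|\bar v|$, the Cauchy--Schwarz inequality and \eqref{eq:regular} give
\[
|W_k|\le C_*\sqrt U,\qquad|\overline W_k|\le C_*k\sqrt{U\log d/d}.
\]
Also $U_0\le C_*\log d$ by Lemma \ref{lem:trace}. So \eqref{eq:sumU} gives $U\le C_*(1+\sqrt U)\log d+4KU/d$, and hence
\begin{equation}
\label{eq:rough}
U\le C_*\log^2d,\qquad|W_k|\le C_*\log d,\qquad|\overline W_k|\le C_*k\varepsilon .
\end{equation}
Equation \eqref{eq:d} can be written as
\[
Q_k-\frac2kW_k=\frac{d\av\omega_{k-1}-(k-1)Q_{k-1}}{d-k+1}.
\]
Dropping the term $Q_{k-1}$ shows that $Q_k\le C_*\log d$. Using this bound and \eqref{eq:regular} in the same equation gives
\begin{equation}
\label{eq:WQ}
\Big|\frac2kW_k-Q_k+\frac{k-1}{k+1}\Big|\le C_*\varepsilon,\qquad1\le k\le K .
\end{equation}

\emph{Step 2: The excess $\lambda_1$ propagates to higher codimensions.} On each dual face $q|\bar v|^2\ge\bar v_e^2$, and $z$ does not depend on $\xi$. Therefore
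\[
\fint_T(q|v|^2-v_e^2)\,d\xi\ge q\fint_T|v-\bar v|^2d\xi-\fint_Ty_e(v_e-\bar v_e)\,d\xi .
\]
By Lemma \ref{lem:simplex}, $d\av{q|v|^2-v_e^2}_k\ge\frac k{k+1}Q_k-W_k+\overline W_k$. Then \eqref{eq:g} gives
\[
(k-1)(Q_k-Q_{k-1})\ge\frac2{k+1}Q_k-\frac2kW_k+\frac2k\overline W_k .
\]
Insert \eqref{eq:rough} and \eqref{eq:WQ}, and multiply by $(k+1)/(k-1)$. We obtain
\[
(k+2)Q_k\ge(k+1)Q_{k-1}+1-C_*\varepsilon,\qquad2\le k\le K .
\]
Together with \eqref{eq:start} this gives $Q_k\ge(k+\lambda_1)/(k+2)-C_*\varepsilon$. By \eqref{eq:WQ},
\[
\frac2kW_k\ge\Big(\frac k{k+2}-\frac{k-1}{k+1}\Big)+\frac{\lambda_1}{k+2}-C_*\varepsilon,\qquad1\le k\le K .
\]

\emph{Step 3: Conclusion.} Substitute this into \eqref{eq:sumU} with $k=K$, and use $U_K\ge0$ and \eqref{eq:rough}:
\[
1+\lambda_1-\lambda_2\ge\frac K{K+2}+\lambda_1\sum_{k=1}^K\frac1{k+2}-C_*K\varepsilon .
\]
For large $d$ the sum is at least $2$. Hence $\lambda_1+\lambda_2\le2/K+C_*K\varepsilon\le C_*d^{-1/4}\log d$.
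\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
By \eqref{eq:BD} and Lemmas \ref{lem:LH}--\ref{lem:dir},
\[
|B-I|^2\le|D_1|^2+|D_2|^2\le2\tr D_1\,\max_{|e|=1}e\cdot(D_1+D_2)e\le C_*d^{-1/4}\log^2d .\qedhere
\]
\end{proof}

\section{Negative moments of invariant densities}
\label{sec:pde}
In this section $\T$ is any flat torus of dimension $d\ge2$.

\begin{proposition}
\label{prop:pde}
Let $0<k<1$ and $0<q<1/k-1$. Let $a$ be a smooth symmetric matrix field and $b$ a smooth vector field on $\T$ such that
\[
\tr a=d,\qquad\sqrt{\tfrac{d-1}d}\,|a-I|\le k,\qquad|b|\le L .
\]
Suppose that $\mu>0$ is smooth and that $\int_\T(a:D^2u+b\cdot\nabla u)\,\mu\,dx=0$ for all smooth $u$. Then
\[
\int_\T\mu^{-q}dx\le C\Big(\int_\T\mu\,dx\Big)^{-q},\qquad C=C(\T,k,q,L).
\]
\end{proposition}

The hypothesis on $a$ is the Cordes condition. It implies that the eigenvalues of $a$ lie in $[1-k,1+k]$. Estimates of this kind with a small unspecified exponent are classical \cite{FS}, but we need $q$ of order $d$. In the plane, the range of $q$ is the one in Astala's theorem \cite{Astala}. Positive exponents under the Cordes condition are studied in \cite{GRS}, and related estimates for supersolutions in \cite{Mooney,NT}. Our proof integrates a quasiconvex function over scales, in the way that Burkholder's function is obtained in \cite{BMS}. The quasiconvexity is due to Faraco and Zhong \cite{FZ}, following \v Sver\'ak \cite{Sverak}. We include a proof of the case that we need. Write
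\[
\Gamma(u)=\sqrt{\tfrac d{d-1}}\;|(D^2u)^\circ|,\qquad\textrm{so that}\quad\int_\T\Gamma(u)^2dx=\int_\T(\Delta u)^2dx .
\]

\begin{lemma}[Faraco--Zhong]
\label{lem:FZ}
For every smooth $u$ on $\T$ and every $s>0$,
\[
\fint_\T\big((s+\Delta u)_+^2-\Gamma(u)^2\big)_+dx\ge s^2 .
\]
\end{lemma}

\begin{proof}
Let $0<\theta<1$ and let $G>0$ be smooth with $G^2\ge(s+\Delta u)_+^2-\theta^2\Gamma(u)^2$. The operator $\mathcal F(u)=\Delta u-\sqrt{\theta^2\Gamma(u)^2+G^2}$ is concave. It is uniformly elliptic, because $\sqrt{d/(d-1)}\,|S^\circ|\le\tr S$ for positive semidefinite $S$. So the cell problem $\mathcal F(\tilde u)=-s'$ has a solution with $s'\in\R$ \cite{Evans}, and $\tilde u\in C^2(\T)$ by the Evans--Krylov theorem \cite{CC}. At a minimum point of $u-\tilde u$ we have $-s'\le\mathcal F(u)\le-s$. Integrating $(s'+\Delta\tilde u)^2=\theta^2\Gamma(\tilde u)^2+G^2$ gives $s^2\le s'^2\le\fint G^2$. Take the infimum over $G$ and let $\theta\to1$.
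\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pde}]
Choose $\varepsilon>0$ so that $r=(1+\varepsilon)q/(q+1)<1-k$. Let $\varphi>0$ be smooth. Let $\bar\varphi$ be its mean with respect to the invariant probability measure of the operator $a:D^2$.

\emph{Step 1: $\|\varphi\|_{L^r}\le C\bar\varphi$.} We may assume that $\bar\varphi=1$. By the Fredholm alternative there is a smooth $u$ with $a:D^2u=1-\varphi$. Then $\Delta u\le k\Gamma(u)+1-\varphi$, so
\[
\sigma:=1+\Gamma(u)-\Delta u\ge(1-k)\Gamma(u)+\varphi .
\]
For $s=t-1$ the integrand in Lemma \ref{lem:FZ} equals $(t-\sigma)_+^2+2\Gamma(u)(t-\sigma)_+$. Hence, for all $t>0$,
\[
\fint_\T\Big(t^2-(t-\sigma)_+^2-\frac{2\sigma}{1-k}(t-\sigma)_+\Big)dx\le t^2-(t-1)_+^2 .
\]
Multiply by $t^{r-3}$ and integrate over $t>0$, using
\[
r\int_0^\infty t^{r-3}\big(t^2-(t-\sigma)_+^2\big)dt=2\sigma\int_0^\infty t^{r-3}(t-\sigma)_+dt=\frac{2\sigma^r}{(1-r)(2-r)} .
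\]
This gives $\big(\frac1r-\frac1{1-k}\big)\fint\sigma^r\le\frac1r$. Since $\varphi\le\sigma$, the claim follows.

\emph{Step 2: The drift.} Let $\Lambda=1+L^2/(4\varepsilon(1-k))$, and let $u>0$ solve $\Lambda u-a:D^2u=\varphi$. Then $u=\int_0^\infty e^{-\Lambda t}\mathcal T_t\varphi\,dt$, where $\mathcal T_t$ is the semigroup generated by $a:D^2$. The parabolic Harnack inequality of Krylov and Safonov \cite{KS} and the maximum principle give $\bar\varphi\le\max\mathcal T_1\varphi\le C\min\mathcal T_t\varphi$ for $t\ge2$. By Step 1, $\|\varphi\|_{L^r}\le C\min u$. By Young's inequality,
\[
(a:D^2+b\cdot\nabla)u^{1+\varepsilon}=(1+\varepsilon)u^\varepsilon\Big(\Lambda u-\varphi+b\cdot\nabla u+\varepsilon\frac{a\nabla u\cdot\nabla u}u\Big)\ge(1+\varepsilon)u^\varepsilon(u-\varphi).
\]
Integrating against $\mu$ and using H\"older's inequality gives $\int u^{1+\varepsilon}\mu\le\int\varphi^{1+\varepsilon}\mu$. Therefore
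\[
\|\varphi\|_{L^r}^{1+\varepsilon}\int_\T\mu\,dx\le C\int_\T\varphi^{1+\varepsilon}\mu\,dx .
\]
The choice $\varphi^{1+\varepsilon}=\mu^{-q-1}$ completes the proof.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Averaging the force balance}
We average \eqref{eq:balance} over balls whose radius is a large multiple of the local cell diameter.

\begin{lemma}[The averaged stress]
\label{lem:smooth}
Let $\delta>0$ be small. There exist $N_\delta$ and $C_\delta$, depending on $\delta,d,\Omega,\rho,A$, such that for every local minimizer with $N\ge N_\delta$ cells there is a smooth function $R:\T\to(0,\delta)$ with the following properties. Here $p(x)$, $M(x)$ and $\chi_R$ are given by \eqref{eq:pM} for the ball $B(x,R(x))$.
\begin{itemize}
\item[(i)] $R(x)\le C_\delta\ell(x)$ and $R(x)^3\le\delta p(x)$. Every cell that meets $B(x,4R(x))$ has diameter at most $2\delta R(x)$. For a box, $R$ is symmetric with respect to the mirrors.
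\item[(ii)] For every constant $t\ge0$ there are a smooth symmetric matrix field $S$ and a smooth vector field $\tilde b$ such that $\int_\T(S:D^2u+\tilde b\cdot\nabla u)\,dx=0$ for all smooth $u$, and
\[
S=\rho\big((p+t)I+2M\big)+O\big(\delta(p+t)\big),\qquad
\tilde b=\int\chi_R\,(\phi+t)\nabla\rho+O\big(\delta(p+t)\big).
\]
\item[(iii)] If $\zeta$ is Lipschitz on $\T$, then $\big|\int_\T\zeta\,(p-\phi)\,dx\big|\le C\big(\delta\|\zeta\|_\infty+\|\nabla\zeta\|_\infty\max R\big)\int_\T\phi\,dx$.
\end{itemize}
The constants in (ii) and (iii) do not depend on $\delta$ or $t$.
\end{lemma}

\begin{proof}
Define $R_*(x)=\sup_{x'}\big(\ell(x')/\delta-\delta|x-x'|\big)$. This function is periodic and $\delta$-Lipschitz, and $R_*\ge\ell/\delta$. Only points with $|x-x'|\le\max_i\ell_i/\delta^2$ matter in the supremum. So for large $N$, Proposition \ref{prop:slow}(ii),(iii) gives $R_*\le C_\delta\ell$ and $\max R_*\to0$ as $N\to\infty$.

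Take a smooth partition of unity $\{\eta_j\}$ on $\T$ subordinate to balls $B(z_j,R_*(z_j))$ of bounded overlap, with $R_*|\nabla\eta_j|+R_*^2|D^2\eta_j|\le C$. Let $R=\sum_jR_*(z_j)\eta_j$. For a box, average $R$ over the reflections. Since $R_*(z_j)=(1+O(\delta))R_*$ on the support of $\eta_j$,
\begin{equation}
\label{eq:R}
R=(1+O(\delta))R_*,\qquad|\nabla R|+R\,|D^2R|\le C\delta .
\end{equation}
The bound on the diameters follows from $\ell\le\delta R_*$. By Lemma \ref{lem:round}, $p\ge cR^{-d}\ell^{d+2}\ge c\,C_\delta^{-d-2}R^2$, so $R^3\le\delta p$ for large $N$. This proves (i). Proposition \ref{prop:slow}(i) shows that \eqref{eq:doubling} holds for all the balls $B(x,R(x))$. By \eqref{eq:R}, the kernel $\mathcal K(x,x')=R(x)^{-d}\chi((x'-x)/R(x))$ satisfies
\begin{equation}
\label{eq:kernel}
\mathcal K(x,x')=\mathcal K(x',x)+O\big(\delta R(x')^{-d}\big)\,\mathbf 1_{\{|x-x'|\le2R(x')\}} .
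\end{equation}
This and Fubini's theorem give (iii).

For (ii), let $\tilde u(x)=\int u(x+R(x)z)\chi(z)\,dz$ and apply \eqref{eq:balance} with $\zeta=\nabla\tilde u$:
\begin{equation}
\label{eq:tested}
\int_\T\Big((\phi+t)(\rho\,\Delta\tilde u+\nabla\rho\cdot\nabla\tilde u)+2\rho\int_0^1y\cdot D^2\tilde u(x-\theta y)\,y\,d\theta\Big)dx=0 .
\end{equation}
Write $z\chi=-\nabla\chi_1$ with $\chi_1\in C_c^\infty(B_1)$, and let $J=I+z\otimes\nabla R$. Then
\[
\nabla\tilde u=\int J^T\nabla u\;\chi\,dz,\qquad
D^2\tilde u=\int J^TD^2u\,J\;\chi\,dz+R\,D^2R\int\Delta u\;\chi_1\,dz ,
\]
where the derivatives of $u$ are evaluated at $x'=x+R(x)z$. Change variables from $z$ to $x'$ and apply Fubini's theorem. Then \eqref{eq:tested} takes the form $\int_\T(S:D^2u+\tilde b\cdot\nabla u)\,dx'=0$, where $S$ and $\tilde b$ are integrals of kernels that are smooth in $x'$. In these integrals we replace $J$ by $I$, drop the term $R\,D^2R$, replace $x-\theta y$ by $x$ and $\rho(x)$ by $\rho(x')$, and use \eqref{eq:kernel}. By \eqref{eq:R} and (i), each step causes an error of at most $C\delta\fint_{B(x',4R(x'))}(\phi+t)$. This is $O(\delta(p+t))$ by \eqref{eq:doubling}.
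\end{proof}

Fix the absolute constant $d_0\ge3$ so that Proposition \ref{prop:iso} holds and $\kappa_d\le1/8$ for all $d\ge d_0$.

\subsection{The optimal rate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first sum in the theorem equals $\mathcal E=\int_\Omega\phi\rho\,dx$. Let $\delta\le\delta_0/2$ be a small constant, to be fixed below. If $N<N_\delta$, then $\mathcal E\le C$ by Lemma \ref{lem:round}, and the masses are bounded below by Proposition \ref{prop:slow}(iii). So we may assume that $N\ge N_\delta$.

Apply Lemma \ref{lem:smooth} with $t=8d\gamma/\delta$. At a point where $\gamma\le\delta p$, the ball $B(x,R(x))$ is $2\delta$-fine, and Proposition \ref{prop:iso} gives $|M^\circ|\le p/(8d)$. At any other point $|M^\circ|\le\tr M\le p\le t/(8d)$. Let $\mu=\tr S/d$. We can fix $\delta$ so small that, everywhere on $\T$,
\[
\mu\asymp p+t,\qquad|S/\mu-I|\le\frac1{2d},\qquad|\tilde b/\mu|\le C .
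\]
Thus Proposition \ref{prop:pde} applies with $k=1/(2d)$ and $q=d$. By Lemmas \ref{lem:round} and \ref{lem:smooth}(i), $\mu\le C(R^2+\gamma)\le C\ell^2$. By Lemma \ref{lem:smooth}(iii), $\int_\T\mu\ge c\,\mathcal E$. Therefore
\[
cN^2\le\sum_{i=1}^N\frac1{m_i}\le C\int_\T\ell^{-2d}dx\le C\int_\T\mu^{-d}dx\le C\,\mathcal E^{-d},
\]
where the first inequality is the Cauchy--Schwarz inequality. Hence $\mathcal E\le CN^{-2/d}$. Since $\mathcal E\ge cN^{-2/d}$, the same chain gives $\sum_i1/m_i\le CN^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Since $mf'(m)=\alpha f(m)$, Theorem \ref{thm:main} gives $E\asymp N^{-2/d}$. In any configuration, a cell of mass $m$ contributes at least $\lambda m^\alpha+cm^{1+2/d}\ge c\,mN_\lambda^{-2/d}$ to the energy. A regular grid with about $N_\lambda$ points has energy at most $CN_\lambda^{-2/d}$. So $E_{\min}\asymp N_\lambda^{-2/d}$. Both claims follow, the first because $E\ge E_{\min}$.
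\end{proof}

\subsection{The distribution of the error}

\begin{proof}[Proof of Theorem \ref{thm:zador}]
Now $\gamma=0$ and $\tr M=p$. Apply Lemma \ref{lem:smooth} with $t=0$ and a small $\delta\le\delta_0/2$. By Proposition \ref{prop:iso}, $|M^\circ|\le\kappa_dp/d$ everywhere. Let $\mathcal U\subset\T$ be the set of points within distance $\max R$ of a mirror. Its measure tends to zero as $N\to\infty$, and outside it $\tilde b=p\nabla\rho+O(\delta p)$.

Let $\varrho$ be the probability density on $\T$ proportional to $\rho^{d/(d+2)}$. Set $Q=\rho p/\varrho$, $\overline Q=\int_\T Q\varrho$ and $\mathcal L=\Delta+\nabla\log\varrho\cdot\nabla$. Lemma \ref{lem:smooth}(ii) gives, for all $u\in H^2(\T)$,
\begin{equation}
\label{eq:Q}
\frac{d+2}d\,\Big|\int_\T Q\,\mathcal Lu\;\varrho\,dx\Big|\le\int_\T Q\Big(\Big(\frac{2\kappa_d}d+C\delta\Big)|D^2u|+C(\delta+\mathbf 1_{\mathcal U})|\nabla u|\Big)\varrho\,dx .
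\end{equation}
Let $u$ solve $\mathcal Lu=Q-\overline Q$, and let $\|\cdot\|$ be the norm of $L^2(\varrho)$. For a box, $u$ is symmetric with respect to the mirrors, so it satisfies the Neumann condition on $\partial\Omega$. The walls are flat, so the integrated Bochner formula has no boundary term:
\[
\int_\Omega(\mathcal Lu)^2\varrho\,dx=\int_\Omega\big(|D^2u|^2-\nabla u\cdot D^2(\log\varrho)\nabla u\big)\varrho\,dx .
\]
By log-concavity, $\|D^2u\|\le\|Q-\overline Q\|$. The H\"older and Sobolev inequalities on $\T$ give $\|(\delta+\mathbf 1_{\mathcal U})\nabla u\|\le C(\delta+|\mathcal U|^{1/d})\|D^2u\|$. So \eqref{eq:Q} implies
\[
\|Q-\overline Q\|\le\varepsilon\|Q\|,\qquad\varepsilon=\frac{2\kappa_d}d+C\delta+C|\mathcal U|^{1/d}.
\]
For small $\delta$ and large $N$ we have $\varepsilon\le1/2$, and hence $\|Q/\overline Q-1\|\le2\varepsilon$. Let $N\to\infty$ and use Lemma \ref{lem:smooth}(iii) to replace $\rho p$ by $\rho\phi$. For every Lipschitz function $\zeta$ on $\Omega$ we obtain
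\[
\Big|\int\zeta\,d\nu-\int\zeta\,d\nu_Z\Big|\le\frac{4\kappa_d}d\,\|\zeta\|_{L^2(\nu_Z)}+C\delta\|\zeta\|_\infty .
\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Astala} K.~Astala, \emph{Area distortion of quasiconformal mappings}, Acta Math., 173 (1994), pp.~37--60.

\bibitem{Aur} F.~Aurenhammer, \emph{Power diagrams: properties, algorithms and applications}, SIAM J. Comput., 16 (1987), pp.~78--96.

\bibitem{AI} A.~D.~Ayd\i n and M.~Iacobelli, \emph{Local crystallization in three-dimensional quantization}, arXiv:2610.28547.

\bibitem{BMS} A.~Baernstein II and S.~J.~Montgomery-Smith, \emph{Some conjectures about integral means of $\partial f$ and $\bar\partial f$}, in Complex Analysis and Differential Equations (Uppsala, 1997), Uppsala University, 1999, pp.~92--109.

\bibitem{BJM} G.~Bouchitt\'e, C.~Jimenez and R.~Mahadevan, \emph{Asymptotic analysis of a class of optimal location problems}, J. Math. Pures Appl., 95 (2011), pp.~382--419.

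\bibitem{BPR} D.~P.~Bourne, M.~A.~Peletier and S.~M.~Roper, \emph{Hexagonal patterns in a simplified model for block copolymers}, SIAM J. Appl. Math., 74 (2014), pp.~1315--1337.

\bibitem{BR} D.~P.~Bourne and S.~M.~Roper, \emph{Centroidal power diagrams, Lloyd's algorithm and applications to optimal location problems}, arXiv:1409.2786.

\bibitem{CC} L.~A.~Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, AMS, 1995.

\bibitem{CL} R.~Choksi and X.~Y.~Lu, \emph{Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D}, arXiv:1806.07591.

\bibitem{CH} A.~Colesanti and D.~Hug, \emph{Hessian measures of semi-convex functions and applications to support measures of convex bodies}, Manuscripta Math., 101 (2000), pp.~209--238.

\bibitem{CS} J.~H.~Conway and N.~J.~A.~Sloane, \emph{A lower bound on the average error of vector quantizers}, IEEE Trans. Inform. Theory, 31 (1985), pp.~106--109.

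\bibitem{DGLP} S.~Delattre, S.~Graf, H.~Luschgy and G.~Pag\`es, \emph{Quantization of probability distributions under norm-based distortion measures}, Statist. Decisions, 22 (2004), pp.~261--282.

\bibitem{DEJ} Q.~Du, M.~Emelianenko and L.~Ju, \emph{Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations}, SIAM J. Numer. Anal., 44 (2006), pp.~102--119.

\bibitem{Evans} L.~C.~Evans, \emph{Periodic homogenisation of certain fully nonlinear partial differential equations}, Proc. Roy. Soc. Edinburgh Sect. A, 120 (1992), pp.~245--265.

\bibitem{FS} E.~B.~Fabes and D.~W.~Stroock, \emph{The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations}, Duke Math. J., 51 (1984), pp.~997--1016.

\bibitem{FZ} D.~Faraco and X.~Zhong, \emph{Quasiconvex functions and Hessian equations}, Arch. Ration. Mech. Anal., 168 (2003), pp.~245--252.

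\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{Gruber} P.~M.~Gruber, \emph{Optimum quantization and its applications}, Adv. Math., 186 (2004), pp.~456--497.

\bibitem{GRS} A.~Guerra, B.~Rai\c t\u a and M.~Schrecker, \emph{Compensation phenomena for concentration effects via nonlinear elliptic estimates}, arXiv:2112.10657.

\bibitem{Kanungo} T.~Kanungo, D.~M.~Mount, N.~S.~Netanyahu, C.~D.~Piatko, R.~Silverman and A.~Y.~Wu, \emph{A local search approximation algorithm for $k$-means clustering}, Comput. Geom., 28 (2004), pp.~89--112.

\bibitem{KS} N.~V.~Krylov and M.~V.~Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR-Izv., 16 (1981), pp.~151--164.

\bibitem{LX} S.~Luo and B.~Xie, \emph{On sharp stability of the BCC quantizer}, arXiv:2610.26553.

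\bibitem{MSS} Q.~M\'erigot, F.~Santambrogio and C.~Sarrazin, \emph{Non-asymptotic convergence bounds for Wasserstein approximation using point clouds}, arXiv:2106.07911.

\bibitem{Mooney} C.~Mooney, \emph{A proof of the Krylov--Safonov theorem without localization}, Comm. Partial Differential Equations, 44 (2019), pp.~681--690.

\bibitem{NT} T.~M.~Nascimento and E.~V.~Teixeira, \emph{Sharp Hessian integrability for fully nonlinear elliptic supersolutions in low dimensions}, arXiv:2609.06817.

\bibitem{PCP} L.~Portales, E.~Cazelles and E.~Pauwels, \emph{On the sequential convergence of Lloyd's algorithms}, Math. Oper. Res., 2025.

\bibitem{Rogers} C.~A.~Rogers, \emph{The packing of equal spheres}, Proc. London Math. Soc. (3), 8 (1958), pp.~609--620.

\bibitem{Sverak} V.~\v Sver\'ak, \emph{New examples of quasiconvex functions}, Arch. Ration. Mech. Anal., 119 (1992), pp.~293--300.

\bibitem{ZF} R.~Zamir and M.~Feder, \emph{On lattice quantization noise}, IEEE Trans. Inform. Theory, 42 (1996), pp.~1152--1159.

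\end{thebibliography}

\end{document}
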